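# Lower Bounds for Conflict-Based Search on Grids: A Tight Cubic Exponent and a Separation from Disjoint Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Conflict-Based Search (CBS) solves Multi-Agent Path Finding optimally by branching on collisions. Gordon, Filmus and Salzman showed that when it minimizes the makespan on a grid, with $k$ agents and optimum $C$, its tree has $2^{O(kC^3)}$ nodes. They obtained a much smaller bound for disjoint splitting, which uses positive constraints. We prove lower bounds for standard splitting, which uses only negative constraints, by two approaches.

The first approach repeats a rectangle conflict at many delays. Suppose that CBS splits on an earliest conflict and breaks low-level ties lexicographically. For every order of the five actions, every $k\ge12$ and every $C\ge40$, we give an instance on an empty grid on which it expands $2^{\Omega(kC^3)}$ nodes. The exponent of the upper bound is therefore tight up to a constant factor.

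The second approach embeds the pigeonhole principle in a two-room map with $k=\Theta(C^{3/2})$ agents. There, standard splitting needs $2^{\Omega(kC^{3/2})}$ nodes under every conflict-selection and tie-breaking rule, even for a constant-factor approximation. Disjoint splitting minimizes the makespan of these instances with $2^{O(kC\log C)}$ nodes.

## 1 Introduction

In *Multi-Agent Path Finding* (MAPF), $k$ agents must travel from their starts to their goals in a graph with $n$ vertices (Stern et al. 2019). In each time-step an agent waits or moves to a neighboring vertex. Two agents may neither share a vertex (a *vertex conflict*) nor exchange places along an edge (an *edge conflict*). A solution is usually measured in one of two ways:

1. *Makespan*: the length of the longest path.
2. *Sum-of-costs*: the total length of the paths.

Optimal MAPF is NP-hard even on grids with obstacles (Banfi, Basilico and Amigoni 2017). A leading optimal algorithm is *Conflict-Based Search* (CBS) (Sharon et al. 2015), whose original analysis bounds its search tree on grids by $2^{O(knC)}$, where $C$ is the optimal makespan.

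Gordon, Filmus and Salzman (2021) refined this analysis in two ways. By counting the places and times that an agent can visit, they obtained $2^{O(kC^3)}$ on grids. For *disjoint splitting* (Li et al. 2019a), they used a recurrence to reduce the exponent to $kC$ times a logarithmic factor. They regarded their bounds as still loose and suggested ways to tighten them.

The first bound does look wasteful. A grid instance has at most $5^{kC}$ joint plans of length $C$, so the bound allows CBS to be far slower than exhaustive enumeration. Moreover, a comparison of two upper bounds does not show that positive constraints help. A good branching rule might achieve the same savings without them.

We address both points. In Sec. 3 we show that the cubic exponent is attained by a simple deterministic implementation of CBS, on a grid without obstacles. In Sec. 4 we show that no choice of conflicts and no tie-breaking brings standard splitting down to the bound for disjoint splitting. Table 1 lists the results.

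| Conflict selection | Low-level ties | Instances | Lower bound |
|---|---|---|---|
| Earliest | Lexicographic, any action order | Empty grid, $k\ge12$ | $2^{\Omega(kC^3)}$ |
| Earliest | Lexicographic, any action order | Empty grid, $12\le k\le C$, $n=\Theta(C^2)$ | $2^{\Omega(knC)}$ |
| Worst case | Fewest conflicts, then worst case | Grid with obstacles, $k\ge6$ | $2^{\Omega(kC^3)}$ |
| Every rule | Every rule | Two rooms, $k=\Theta(C^{3/2})$ | $2^{\Omega(kC^{3/2})}$ |

*Table 1: Lower bounds for standard splitting under the makespan objective. The first three match known upper bounds up to the constant in the exponent.*

The closest earlier examples are the rectangle, corridor and target conflicts of Li et al. (2019c; 2021), on which two agents already cause exponential growth. Those authors also report node counts indicating growth exponential in the area of a rectangle. Our first construction is built from their rectangle and target conflicts. We prove the dependence on the area for lexicographic tie-breaking, and then force CBS to pay this price $\Omega(C)$ times along one branch. We know of no published lower bound that reaches the cubic exponent, or that separates the two splitting rules on grids for every choice of conflicts.

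## 2 Setting and Background

All graphs are 4-connected grids, possibly with obstacles. Cells are pairs $(x,y)$, where east increases $x$ and north increases $y$. An agent stays at its goal once its path ends. The *time* of an edge conflict is the time at which the two moves end. Under either objective, $C$ denotes the optimal makespan.

### 2.1 CBS and its Known Upper Bounds

CBS performs a best-first search of a binary *conflict tree* (CT). A node holds a set of constraints. A path is *allowed* if it satisfies the constraints of its agent, including while it rests at the goal. The low-level search gives each agent a shortest allowed path, and the cost of the node is the objective value of these paths.

To expand a node, CBS selects a conflict and creates two children. In *standard splitting*, each child forbids the conflicting visit or move to one of the two agents. In *disjoint splitting*, one child forbids it to an agent and the other requires it of that agent. Unless stated otherwise, we use standard splitting. Costs never decrease along a branch, so every node whose cost is below the optimum is expanded, regardless of high-level tie-breaking.

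Let $\mathcal M$ be the largest size of an agent's *multi-valued decision diagram* (MDD), which consists of the vertex-time pairs on its paths of length at most $C$. On grids, $\mathcal M=O(C^3)$ and $\mathcal M=O(nC)$. For the makespan objective on grids, Gordon et al. (2021) bound the size of the CT by

$$2^{O(k\mathcal M)}\ \text{ for standard splitting},\qquad (k\mathcal M)^{O(kC)}\ \text{ for disjoint splitting}. \tag{1}$$

Both bounds include edge constraints. Indeed, a branch contains $O(k\mathcal M)$ constraints, and at most $2kC$ of them are positive.

Fix an order of the five actions. The *lexicographic* low-level search returns the shortest allowed path whose sequence of actions comes first in dictionary order. Breadth-first search in space-time does this when it generates successors in the given order and keeps the first parent of each state.

### 2.2 Free Choices for Bounding Tree Size

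We count nodes as in the Prover–Delayer game of Pudlák and Impagliazzo (2000). A *walk* descends from the root of a binary tree under a strategy. At each node, the strategy stops, dictates a child, or declares a *free choice*, in which case either child may be taken.

**Observation 1.** *If every walk under a strategy is finite and makes at least $q$ free choices, then the walks end at $2^q$ or more distinct nodes.*

This holds because two walks that differ at a free choice enter disjoint subtrees.

## 3 A Lower Bound for CBS using Repeated Rectangle Conflicts

We first obtain $\Omega(C^2)$ free choices from two crossing agents (Sec. 3.1). We then delay both agents by two steps, which makes their old constraints irrelevant, and start again (Secs. 3.2 and 3.3).

Through Sec. 3.3, the low-level search is lexicographic and CBS selects an earliest conflict, with ties between simultaneous conflicts broken arbitrarily. By reflecting the grid and exchanging its axes, we may assume that west precedes east, south precedes north, and east precedes north. The first action in the order, called the *lead action*, is then wait, west or south.

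### 3.1 Sweeping a Rectangle

Let agent $a$ travel from $(0,1)$ to $(W+2,H)$, and agent $b$ from $(1,0)$ to $(W,H+2)$. In this subsection they start together and move only east and north. Their conflicts are therefore exactly the cells common to their paths.

**Lemma 1.** *Let $W,H\ge2\ell+3$. Suppose that each agent always takes its lexicographically first allowed east/north path, and that the earliest conflict is always split. There is a finite strategy, the* sweep, *under which every walk makes $\ell^2$ free choices, both agents always have an allowed east/north path, and all the split conflicts lie in $[1,W]\times[1,H-1]$.*

*Proof.* Describe a path by the nondecreasing sequence of columns in which it moves north. Let $\alpha_y$ and $\beta_y$ be the columns in which the current paths of $a$ and $b$ leave row $y$, and put $\alpha_0=0$. Initially $\alpha_y=W+2$ for $y\ge1$, and $\beta_y=W$.

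*Effect of a constraint.* We claim that the allowed paths of $a$ are always exactly the sequences $\gamma$ with $\gamma\le\alpha$ pointwise. This is true initially. Suppose that we forbid a cell $(x,y)$ of the current path, with $x\geq 1$ and $y<H$. Then $\alpha_{y-1}\le x\le\alpha_y$, so a path $\gamma\le\alpha$ avoids this cell if and only if $\gamma_y\le x-1$. The claim thus persists after the update

$$\alpha_{y'}\leftarrow\min(\alpha_{y'},x-1)\quad\text{for all }y'\le y. \tag{2}$$

The updated sequence is the new path, because east precedes north. The same rule applies to $\beta$ when $x\ge2$.

*The earliest conflict.* Let $h=2\ell+2\le H-1$. In a row $y$ with $1\le y\le h$, agent $a$ occupies columns $[\alpha_{y-1},\alpha_y]$ and agent $b$ occupies $[\beta_{y-1},\beta_y]$. Call the row *open* if $\alpha_y\ge\beta_{y-1}$.

If $y$ is the lowest open row, then lower rows have no common cell, and $\alpha_{y-1}<\beta_{y-1}$. The earliest conflict is therefore $(\beta_{y-1},y)$. By (2), constraining $a$ there closes row $y$ and changes only $\alpha_y$. Hence we can close all open rows below any given row by repeatedly constraining $a$.

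*A pass.* The sweep makes one pass for each $X=W,W-2,\dots,W-2\ell+2$. Note that $X\ge5$. A pass starts in the state

$$\beta_y=X\quad(0\le y\le h),\qquad \alpha_y\ge X\quad(1\le y\le h), \tag{3}$$

which holds initially for $X=W$.

For $y=2,4,\dots,h$ in turn, close all open rows below $y$. So far in this pass, $a$ has been constrained only below row $y$, and $b$ only below row $y-1$. Thus $\alpha_y\ge X=\beta_{y-1}$, and the earliest conflict is $(X,y)$. If $y<h$, declare a free choice. If $y=h$, constrain $b$.

Now $\beta_0=\dots=\beta_h=X-1$ and $\alpha_h\ge X$. Close the open rows below $h$ once more, and constrain $b$ at the resulting earliest conflict $(X-1,h)$.

Every conflict of the pass was in column $X$ or $X-1$. By (2), state (3) now holds for $X-2$. There are $\ell$ passes, each with $\ell$ free choices. ∎

### 3.2 The Instance

Given $k\ge12$ and $C\ge40$, set

$$\ell=\lfloor C/40\rfloor,\qquad J=\lfloor(k-2)/10\rfloor,\qquad m=2\ell+3,\qquad D=2m+1.$$

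A *gadget* has ten agents. Two are *travelers*, which we call partners: $a$ goes from $(0,1)$ to $(m+2,m)$, and $b$ goes from $(1,0)$ to $(m,m+2)$. Both distances equal $D$. Each of the eight cells adjacent to their goals holds a *guard*, an agent whose start is also its goal. Gadget $j$, for $0\le j<J$, is this arrangement translated by $(12j,-4j)$.

Two further agents, the *swapping pair*, must exchange the ends of a horizontal segment of length $C-2$. Any remaining agents start at their goals, at distance more than two from that segment. The segment and these idle agents lie at distance more than $C$ from all travelers' starts. The graph is an empty square grid of side $O(C+k)$ that contains every cell within distance $C$ of any start.

The *delay* of a traveler's path is its length minus $D$. For a traveler of gadget $j$, the *phase* of cell $(x,y)$ at time $t$ is

$$t-(x+y-1-8j).$$

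Along a path the phase starts at $0$, and at arrival it equals the delay. Moves east and north preserve it, a wait adds $1$, and moves west and south add $2$. The phase of a constraint is that of the forbidden visit, or of the end of the forbidden move.

A traveler's *ray* is the trajectory that repeats the lead action from its start. Let $\kappa\in\{1,2\}$ be the phase added by this action. A path is *regular* if it follows the ray up to some even phase $d$, and then moves only east and north. Its delay is $d$, and until arrival its phase at time $t$ is $\min(\kappa t,d)$.

**Lemma 2.**

(a) *If one of a traveler's shortest allowed paths is regular, then the low-level search returns a regular path.*

(b) *A regular path of delay $d$ visits a guard's cell only at time $D+d-1$, and it visits no other traveler's goal.*

(c) *Suppose that regular paths of two travelers, with delays $d,d'$ satisfying $|d-d'|\le4$, conflict at time $t$. Then the travelers are partners, the conflict is a vertex conflict, and $d=d'<\kappa t$. In particular, it lies on neither ray.*

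*Proof.* (a) A path that leaves the ray before reaching the final phase is lexicographically later than the regular one. Once the final phase is reached, only moves east and north are possible.

(b) A regular path stays in the quadrant southwest of its goal. Every other traveler's goal is at least two cells farther east or at least two cells farther north. The only guards in the quadrant are therefore the west and south neighbors of the path's own goal. These can be visited only one step before arrival.

(c) There is no edge conflict. If $\kappa=1$, neither path moves west or south. If $\kappa=2$, all phases before arrival are even, so the travelers have the same parity of $x+y$ and are not adjacent.

By (b), a vertex conflict occurs before both arrivals. If the gadgets are $j$ and $j'$, it requires

$$\min(\kappa t,d)-8j=\min(\kappa t,d')-8j'.$$

Hence $j=j'$ and the two minima are equal. Partners that are both on their rays occupy different cells, which leaves only $d=d'<\kappa t$. ∎

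**Lemma 3.** *The optimal makespan is $C$. Consider a CT node in which only travelers are constrained and all delays are at most $2\ell+2$. Its cost is below the optimum under both objectives.*

*Proof.* Within $C-1$ steps, neither agent of the swapping pair can leave its row and still reach its goal. They therefore cannot exchange places. With $C$ steps, one of them can use the adjacent row.

Give every $b$ a regular path of delay $0$ and every $a$ a regular path of delay $2$, each entering its goal from the south. By Lemma 2(c), these paths do not conflict. The guard south of each goal steps east, to a vacant cell outside all the quadrants, and returns after its traveler has passed. This takes at most $D+3\le C$ steps. So the optimal makespan is $C$, whereas the given node has makespan $C-2$.

In any solution, each traveler visits the cell of one of its own guards at a time no earlier than $D-1$. That guard's path has length at least $D$. The optimal sum-of-costs thus exceeds the root's cost by at least $2JD$. The given node exceeds it by at most $2J(2\ell+2)<2JD$. ∎

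### 3.3 Repeating the Sweep

Between sweeps, travelers may take irregular paths and collide with other gadgets. We show that these collisions can be resolved without disturbing any sweep.

Say that gadget $j$ is in *round* $r_j$ if the smaller of its two delays is $2r_j$ or $2r_j+1$, and let $r^*=\min_j r_j$. Delays, and hence rounds, never decrease. A gadget starts a sweep whenever it enters a round, including round $0$ at the root. Our walk stops when $r^*=\ell$. Until then, it treats the selected conflict as follows.

1. If a traveler conflicts with a guard, constrain the traveler.
2. If two travelers conflict and their paths are not both regular, constrain one whose path is irregular and whose ray does not contain the conflict.
3. If two regular paths conflict, follow their gadget's sweep if it is in progress. Otherwise constrain $a$.

**Lemma 4.** *These rules always apply. Whichever partner is constrained in Rule 3, the following invariants hold along the walk.*

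(I1) *Only travelers are constrained. Every constraint on a traveler of gadget $j$ is off its ray and has phase at most $2r_j+1$.*

(I2) *For each $j$, either $r_j=r^*$, or some traveler of gadget $j$ holds a regular path of delay $2r^*+2$.*

*Moreover, rounds increase one at a time. When a gadget enters round $r$, both its travelers have delay $2r$, and all their regular paths of that delay are allowed.*

*Proof.* Everything holds at the root. Consider a node that satisfies the invariants and has $r^*<\ell$.

By (I1), all regular paths of delay $2r_j+2$ are allowed in gadget $j$. Its delays are therefore at most $2r_j+2$, and by Lemma 2(a) a traveler with exactly this delay holds a regular path. By (I2), $r_j\le r^*+1$. Thus all delays lie in $[2r^*,2r^*+4]$.

Some traveler has delay at most $2r^*+1$, and it meets a guard one step before arrival. The time $t$ of the selected conflict consequently satisfies

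$$t\le D+2r^*\le6\ell+5<(C-2)/2. \tag{4}$$

In particular, the conflict does not involve the swapping pair. It also precedes every traveler's arrival, since each arrival follows a guard conflict. Hence the phase of the new constraint is at most the current delay of the constrained traveler.

*The rules apply and spare the rays.* Guards lie on no ray, so Rule 1 spares the rays. By Lemma 2(c), Rule 3 concerns partners with equal delays and also spares the rays.

For Rule 2, there is nothing to prove if the conflict is on neither ray. Suppose it is on the ray of a traveler of gadget $j$. Its phase for that traveler is at most $2r_j+2$, so it lies on the ray portion of a regular path of that delay. By Lemma 2(c), it cannot also lie on a regular current path of the other traveler. By the same argument, it cannot lie on the other traveler's ray. The other traveler therefore meets both requirements of Rule 2.

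*The invariants persist.* Consider a traveler holding a regular path of delay at least $2r^*+2$. Rule 1 cannot constrain it, by (4) and Lemma 2(b). Rule 2 cannot constrain it either. Rule 3 can do so only if its partner holds, and keeps, a regular path of the same delay. This has two consequences.

- A gadget that has a regular path of delay $2r^*+2$ still has one after the step. By (I2), only a gadget with $r_j=r^*$ can enter a new round.
- A traveler with delay $2r_j+2$ is not constrained, since its partner's delay is smaller. The new constraint thus has phase at most $2r_j+1$.

By the second point, (I1) holds after the step even with the old value of $r_j$. All regular paths of delay $2r_j+2$ remain allowed. So if the round increases, it increases by one, and both travelers then hold regular paths of that delay.

Together with the first point, this preserves (I2) when $r^*$ is unchanged. When $r^*$ increases, all gadgets are in the same round, and (I2) is immediate. ∎

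We can now count the nodes.

**Theorem 1.** *Fix any order of the five actions, any $k\ge12$ and any $C\ge40$. There is an instance with $k$ agents and optimal makespan $C$, on an empty square grid of side $O(C+k)$, on which CBS with earliest-conflict selection and lexicographic low-level search expands at least*

$$2^{\lfloor(k-2)/10\rfloor\cdot\lfloor C/40\rfloor^3}$$

*nodes. This holds under both objectives and for every high-level tie-breaking rule.*

*Proof.* Suppose that a gadget enters round $r$. By Lemma 4, none of its regular paths of delay $2r$ is blocked. Their east/north portions are a translate of the setting of Lemma 1. Here $(W,H)$ is $(m,m)$, $(m+r,m)$ or $(m,m+r)$, according to whether the lead action is wait, west or south.

During the sweep, Lemmas 1 and 2(a) keep both paths regular with delay $2r$. The partners have a conflict that precedes their guard conflicts, so Rule 1 is not applied to them. Rule 2 never constrains a regular path. They are therefore constrained only at their earliest mutual conflict, as Lemma 1 requires, and the gadget cannot leave the round before the sweep ends.

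Every step adds a new constraint whose time is bounded by (4), so every walk reaches $r^*=\ell$. By then each of the $J$ gadgets has completed $\ell$ sweeps, giving at least $J\ell^3$ free choices.

Throughout the walk $r_j\le\ell$, so all delays are at most $2\ell+2$. By Lemma 3, every visited node is expanded. Observation 1 completes the proof. ∎

For $k\le C$, the grid has $n=\Theta(C^2)$ cells. Comparing with (1), we obtain the following.

**Corollary 1.** *For $k\ge12$ and $C\ge40$, the worst-case CT size of this implementation on grids, under the makespan objective, is $2^{\Theta(kC^3)}$. The instances of Theorem 1 also require $2^{\Omega(k\mathcal M)}$ nodes, and $2^{\Omega(knC)}$ nodes when $k\le C$.*

### 3.4 CBS with Conflict Avoidance

Many implementations use *conflict avoidance*: among the shortest allowed paths, they return one with the fewest conflicts with the other current paths (Sharon et al. 2015). This alone does not improve the bound. Unlike Theorem 1, the next result lets us choose the conflicts and break the remaining ties.

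**Proposition 1.** *For all $k\ge6$ and $C\ge40$, there is an instance on a grid with obstacles, with $k$ agents and optimal makespan $C$, on which some run of makespan-minimizing CBS with conflict avoidance expands $2^{\Omega(kC^3)}$ nodes.*

*Proof.* Let $\ell=\lfloor C/40\rfloor$ and $N=3\ell+3$. A gadget is now a separate room $[0,N+1]^2$ with two dead-end entrances. Traveler $a$ starts at $(-2,1)$, behind a guard at $(-1,1)$, and has goal $(N+1,N)$. Traveler $b$ starts at $(1,-2)$, behind a guard at $(1,-1)$, and has goal $(N,N+1)$.

Take $\lfloor(k-2)/4\rfloor$ gadgets, put a swapping pair at distance $C-2$ in its own room of height two, and isolate any remaining agents. A guard can step aside into its room, let its traveler pass, and return. This solves a gadget within $2(2N+2)+8\le C$ steps, so the optimum is $C$. We never select the conflict of the swapping pair, and all delays will be at most $\ell$. Every visited node then has cost $C-2$ and is expanded.

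Suppose that a traveler is forbidden its guard's cell at times $1,\dots,d$. It must wait $d$ steps. As long as an east/north continuation is allowed, all its shortest paths have this form, and each meets the guard once. If the partners' delays differ, they do not conflict. If the delays are equal, they must conflict, because the difference of their columns changes sign. A path with exactly one conflict with the partner is then a valid output of the low-level search.

We use the following paths, given by their corners in the room and continued east to the goal:

$$\begin{aligned}
P(X,y)&:\ (0,1),\ (0,y),\ (X+1,y),\ (X+1,N);\\
Q(X)&:\ (1,0),\ (X,0),\ (X,N+1);\\
Q(X,y)&:\ (1,0),\ (X-1,0),\ (X-1,y+1),\ (X,y+1),\ (X,N+1).
\end{aligned}$$

A round has passes $p=\ell,\dots,1$, with $X=3p$. A pass begins with $a$ holding $P(X,2)$ and $b$ holding $Q(X)$. For $y=2,4,\dots,2p$ in turn, their only common cell is $(X,y)$, and we declare a free choice there.

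- If $a$ is constrained, return $P(X,y+2)$.
- If $b$ is constrained, return $Q(X,y)$. Then constrain $a$ at the only common cell $(X-1,y)$, and return $P(X,y+2)$.

If $p>1$, next constrain $b$ at $(X,2p+2)$ and return $Q(X-3)$. Then constrain $a$ at $(X-3,2p+2)$ and return $P(X-3,2)$.

Each returned path meets the partner exactly once. To see that it is allowed, note that the round's constraints all lie in rows $2,\dots,N-1$. Those on $a$ from earlier passes lie in columns at least $X+2$ or at $(X,2p+4)$, and those on $b$ lie in columns at least $X+3$. Within a pass, the constraints on $a$ lie in columns $X-1$ and $X$ below its crossing row. Those on $b$ lie in column $X$ below the row where it enters that column.

After the last pass, constrain $a$ at its guard and return $P(3\ell,2)$. Then constrain $b$ at its guard and return $Q(3\ell)$. Both delays have grown by one, so the old constraints in the room no longer apply and a new round starts. We use the same two paths at the root. Playing $\ell$ rounds in each gadget in turn gives at least $\ell^3/2$ free choices per gadget, and Observation 1 applies. ∎

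## 4 A Lower Bound for Every Selection Rule using the Pigeonhole Principle

The preceding bounds exploit particular choices of conflicts and paths. We now bound the size of the best tree that standard splitting can produce.

**Definition 1.** A *split tree* is a finite binary tree in which each internal node performs a standard split on some vertex or edge conflict between two agents. The conflict need not occur in any current paths. For a node $u$, let $\mathrm{lb}(u)$ be the objective value of the individually shortest allowed paths, or $\infty$ if some agent has none. The tree is a *$\lambda$-certificate* if every leaf satisfies $\lambda\cdot\mathrm{lb}(u)\ge\mathrm{OPT}$.

When CBS terminates, its CT is a $1$-certificate. This remains true with conflict prioritization and bypassing (Boyarski et al. 2015), which change only the selected conflicts and the stored paths. Likewise, the final tree of ECBS with suboptimality factor $\lambda$ (Barer et al. 2014) is a $\lambda$-certificate.

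### 4.1 Two Rooms and a Door

We want many agents to compete for too few passages through a door. The difficulty on a grid is that an agent can be cut off near its start by few constraints. We therefore give each agent a long segment of waiting places at both ends of its journey.

Fix $\lambda\ge1$ and an integer $w\ge2$. Set

$$K=\lceil15\lambda\rceil,\qquad B=2Kw^2,\qquad h=Kw^2.$$

The map is the rectangle $[0,2B]\times[0,2h+w-1]$. Column $B$ is blocked, except for a *door* in rows $h,\dots,h+w-1$.

There is one agent for each pair $(j,r)$ with $0\le j<Kw$ and $0\le r<h$, so $k=K^2w^3$. Its *start segment* consists of $2w$ cells running east from $(2wj,r)$. Its *goal segment* consists of $2w$ cells running east from $(B+1+2wj,\ h+w+r)$. All segments are disjoint. Number the cells of each segment by offsets $0,\dots,2w-1$. The agent starts at offset $0$ of its start segment, and its goal is at offset $2w-1$ of its goal segment.

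In this section, the phase of cell $(x,y)$ at time $t$ is $t-x-y$. For an integer $\Lambda\ge1$, let

$$T_\Lambda=3\Lambda+2B+2h+5w.$$

A *slot* is a pair $(c,\tau)$ with $0\le c<w$ and $0\le\tau<\Lambda$. For each slot, agent $(j,r)$ has a *route* with five stages.

1. Walk east to offset $2c$, and wait until the phase is $2w+3\tau$.
2. Take one step east, and walk north to row $h+c$.
3. Wait one step, and walk east to column $B+1+2wj+2c$.
4. Wait one step, and walk north to row $h+w+r$.
5. Take one step east, wait, and then walk east so as to be at the goal at time $T_\Lambda$.

The cell-time pairs reached in stages 2–4 are *public*. The other pairs of the route, including the start and the final stay at the goal, are *private* to the agent. The phase of a public pair is between $2w$ and $2w+3\Lambda-1$, and $1\le x+y\le2B+2h+w-1$. Its time thus satisfies

$$2w<t\le T_\Lambda-2w-2, \tag{5}$$

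which leaves enough time for stage 5.

**Lemma 5.** *A pair that is private to an agent lies on no route of another agent. All routes through a given public pair have the same slot. Routes of distinct agents with distinct slots do not conflict.*

*Proof.* Private pairs lie in the agent's own segments, so they are not private to anyone else. Public pairs meet start segments only at odd offsets, where private pairs have time less than $2w$. They meet goal segments only at even offsets, where private pairs have time greater than $T_\Lambda-2w$. By (5), no pair is both public and private.

In stages 2, 3 and 4, the phase is $2w+3\tau$, $2w+3\tau+1$ and $2w+3\tau+2$, respectively. A public pair therefore determines $\tau$ and the stage. Its row then determines $c$ in stage 3, and its column modulo $2w$ determines $c$ in stages 2 and 4.

These facts exclude vertex conflicts. Edge conflicts are impossible because routes never move west or south. ∎

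Taking $\Lambda=k/w$ gives every agent its own slot, so $C\le T_{k/w}$. Conversely, every agent must visit the door, which holds only $w$ agents at a time. Hence

$$K^2w^2\le C\le(3K^2+6K+5)w^2,\qquad \mathrm{OPT}_{\text{sum-of-costs}}\ge\sum_{i=1}^k\frac iw\ge\frac{kK^2w^2}{2}. \tag{6}$$

### 4.2 Adversary-Based Bound

From now on let $q=w^3$ and $\Lambda=3w^2$, so that there are $3q$ slots. Write $T=T_\Lambda$. Since $T\le(6K+14)w^2<7Kw^2$ and $\lambda\le K/15$, we have

$$\lambda T<K^2w^2/2. \tag{7}$$

Our strategy gives an agent a slot once it has lost many splits. This is in the spirit of adversary arguments for the pigeonhole principle in resolution (Pudlák 2000).

**Lemma 6.** *Every split tree for this instance has a walk strategy that stops only at a leaf or after $q^2$ free choices, and has the following property. At every visited node, any $q$ agents have pairwise conflict-free allowed paths of length at most $T$.*

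*Proof.* The strategy keeps a counter for each agent, initially zero. It also keeps a set of *served* agents, initially empty, which hold distinct slots. An agent *owns* its private pairs and, if it is served, all pairs on the route of its slot. By Lemma 5, a pair has at most one owner. A slot is *available* to an unserved agent if nobody holds it and the agent's route for it is allowed.

The strategy handles a split as follows.

- At an edge split, take the child that forbids a move west or south.
- At a vertex split on a pair owned by one of the two agents, constrain the other agent.
- At any other vertex split, declare a free choice and increment the counter of the constrained agent. When the counter reaches $q$, serve that agent with an available slot.

The route of a served agent is never blocked. Now consider an unserved agent. The edge constraints block none of its routes. By Lemma 5, a dictated vertex constraint blocks either none of its routes or only the route of a slot that is already held. A constraint from a free choice is not on one of its private pairs, so it blocks at most one route.

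During the first $q^2$ free choices, at most $q$ agents are served. Every unserved agent, including one about to be served, therefore has at least $3q-q-q=q$ available slots. In particular, the strategy is well defined.

Given any $q$ agents, let the served ones keep their slots, and assign distinct available slots to the others greedily. By Lemma 5, these routes do not conflict. ∎

**Theorem 2.** *Fix $\lambda\ge1$. For every $w\ge2$ there is a two-room grid instance with $k=\Theta(w^3)$, $C=\Theta(w^2)$ and $n=\Theta(w^4)$ on which, under either objective, every $\lambda$-certificate has at least*

$$2^{w^6}=2^{\Omega(kC^{3/2})}$$

*internal nodes. The implied constants depend only on $\lambda$.*

*Proof.* At every node visited by the strategy of Lemma 6, $\mathrm{lb}$ is at most $T$ for makespan and at most $kT$ for sum-of-costs. By (6) and (7), no such node is a leaf of a $\lambda$-certificate. Every walk therefore makes $q^2=w^6$ free choices and ends at an internal node. Observation 1 gives the bound. ∎

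### 4.3 Comparison of Bounds

In these instances, $k$ and $\mathcal M$ are polynomial in $w$, and $kC=\Theta(w^5)$. Applying (1) gives a superpolynomial separation.

**Corollary 2.** *On the instances of Theorem 2 under the makespan objective, every run of CBS with disjoint splitting expands $2^{O(w^5\log w)}$ nodes. Every run with standard splitting expands at least $2^{w^6}$ nodes.*

The exponent $w^6$ is also $\Theta(nC)$. In terms of these two parameters, no lower bound on certificates can do better.

**Proposition 2.** *Every solvable grid instance has a $1$-certificate for makespan of depth at most $6nC$.*

*Proof.* We process the times $t=1,\dots,C-1$ in order. Assume that under the current constraints, each cell is reachable at time $t-1$ by at most one agent. This holds at time $0$.

Each of the at most $2n$ edges then admits at most one edge conflict at time $t$, and one split removes it. Each cell is reachable at time $t$ by at most five agents, and four splits leave at most one of them. Thus $6n$ splits exclude all conflicts at time $t$ and restore the assumption.

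At a leaf, allowed paths of length at most $C-1$ for all agents would form a solution. Hence $\mathrm{lb}\ge C$ at every leaf. ∎

## 5 Summary and Discussion

### 5.1 Summary

For standard splitting on grids, the worst-case bound $2^{O(kC^3)}$ can be improved only in the constant of its exponent. With twelve agents on an empty grid, CBS can expand $2^{\Omega(C^3)}$ nodes, although there are only $2^{O(C)}$ joint plans of length $C$. Better choices of conflicts and paths cannot close the gap to disjoint splitting: on two-room maps with $k=\Theta(C^{3/2})$, all choices lead to $2^{\Omega(kC^{3/2})}$ nodes.

### 5.2 CBS with Pairwise Heuristics

Theorem 2 survives the weighted dependency-graph heuristic for sum-of-costs (Li et al. 2019b). Let $c_i$ be the length of a shortest allowed path of agent $i$. Let $\Delta_{ii'}$ be the extra cost of routing agents $i$ and $i'$ together under their constraints. The heuristic adds to $\mathrm{lb}$ the minimum of $\sum_i x_i$ over nonnegative integers satisfying $x_i+x_{i'}\ge\Delta_{ii'}$.

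By Lemma 6, the choice $x_i=T-c_i$ is feasible at every visited node. The improved estimate is thus still at most $kT$, and the proof is unchanged.

### 5.3 Open Questions

Theorem 1 does not cover every low-level tie-breaking rule, and Theorem 2 does not cover symmetry-breaking constraints or the merging of agents. We also do not determine the worst case for the best choice of conflicts and paths. If $\gamma$ is the infimum of the exponents for which such choices guarantee $2^{O(kC^\gamma)}$ nodes on grids under the makespan objective, then Theorem 2 and (1) give only $3/2\le\gamma\le3$.
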